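# Exact Sampling with a Subsampled Anchor: A Sharp Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SVRG-LD⁺ sampler of Zou, Xu and Gu estimates its anchor gradient from a subsample, but returns to a full pass over the $n$ components once the requested error falls below order $n^{-1/2}$. We ask how much of the anchor a sampler has to read. For smooth components with a strongly convex average and gradient variance at most $d\sigma^2$, we show that an *exact* sample from the target $\pi$ costs
$$(1+o(1))\,\sigma\sqrt{nd}\;\mathbb E_\pi\|X-\mathbb E_\pi X\|$$
component gradients in expectation as $n\to\infty$. The leading constant is optimal for every target, and the remainder is polynomial in the dimension and the condition number. The cost of $K$ independent exact samples grows only like $\sqrt K$. We also determine the minimax cost at every small accuracy, in total variation and in 2-Wasserstein distance, up to universal factors and an additive term independent of $n$ and the accuracy. Exact sampling turns out to be more expensive than polynomially accurate sampling by a factor of nearly $\sqrt d$.

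## 1 INTRODUCTION

Many sampling problems in statistics and machine learning have a target $\pi\propto e^{-f}$ on $\mathbb R^d$ whose potential is an average over data,
$$f(x)=\frac1n\sum_{i=1}^n f_i(x).$$
The usual measure of cost is the number of evaluations of a component gradient $\nabla f_i$. We consider $M$-smooth components, a $\mu$-strongly convex average, and gradient variance at most $d\sigma^2$. Write $\kappa=M/\mu$ and $v=d\sigma^2/\mu$, and measure lengths in units of $\mu^{-1/2}$.

Stochastic gradient Langevin dynamics (Welling & Teh, 2011) uses a fresh minibatch at each step. Its variance-reduced version (Dubey et al., 2016; Chatterji et al., 2018) corrects the minibatch with a full gradient computed at an anchor point. Zou et al. (2018) introduced SVRG-LD⁺, which estimates the anchor gradient from only $B$ components. Their error bound contains a term of order $\sqrt{v/B}$ that no choice of step size removes. For accuracy $\epsilon$ they therefore take $B\approx n\wedge v/\epsilon^2$, and subsampling stops helping when $\epsilon\lesssim\sqrt{v/n}$. Later high-accuracy bounds for finite sums also contain a full pass (Lee et al., 2021; Chen et al., 2026).

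In this paper we determine how much of the anchor must be read. The threshold $\epsilon\approx\sqrt{v/n}$ is real, but the cost at that threshold is $\sqrt{nv}$ and not $n$. Beyond it the cost rises slowly and then saturates, at a level that we identify including its constant.

### 1.1 OUR CONTRIBUTIONS

- We construct an exact, gradient-only sampler whose leading cost is $\sqrt{nv}$ times the mean absolute deviation of the target. We prove a matching lower bound for every target, and extend both bounds to $K$ independent samples (Theorem 3.4).
- We show that the minimax cost of accuracy $\epsilon$ is
$$\Phi=\min\Big\{\frac v\epsilon,\ \sqrt{nv\log\big(e+\epsilon^{-1}\sqrt{v/n}\big)},\ \sqrt{nvd}\Big\},\tag{1.1}$$
up to universal factors and an additive polynomial that involves neither $n$ nor $\epsilon$ (Theorem 3.6).
- We show that smoothness of the components, on which anchoring relies, gives a strict gain. Without it the leading constant is larger, by a factor of at least $\sqrt2$ for Gaussian targets (Proposition 3.8).

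**Table 1:** Gradient complexities. Here $P$ collects the parameters other than $n$ and $\epsilon$ (Section 1.3), $C$ is universal, and $C_d$ depends on $d$.

| Method | Gradient complexity | Guarantee |
|---|---|---|
| SVRG-LD⁺ (Zou et al., 2018) | $\widetilde O\big((n+\kappa^{3/2}\sqrt{nd}/\epsilon)\wedge\kappa^2v/\epsilon^2\big)$ | $\mathcal W_2$ |
| Chen et al. (2026), finite sums | $\widetilde O(n+\kappa\sqrt{nd})$ | TV |
| Chen et al. (2026), bounded variance | $\widetilde O\big(\kappa\sqrt d\,(1+v/\epsilon)\big)$ | TV |
| Ou & Wang (2026) | $C_d\big(\log(1+\kappa)+v/\epsilon\big)$ | TV |
| This paper | $C\Phi+P^C$ | TV and $\mathcal W_2$ |
| This paper | $\sqrt{nv}\,\mathbb E\lVert X-\mathbb EX\rVert+(P\log n)^Cn^{3/7}$ | exact |

### 1.2 ADDITIONAL RELATED WORK

The closest results are those of Chen et al. (2026) and Ou & Wang (2026). The former established the rate $1/\epsilon$ for bounded-variance oracles, and the latter made it tight in fixed dimension. Both prove lower bounds by hiding a tilt in rare replies. We use the same device, but apply it separately to each region of the output space, which yields the constant and the factor $\sqrt d$.

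The noise in a finite sum is bounded by $\sqrt{nv}$. The general-tail theorem of Chen et al. can therefore be combined with Bernstein's inequality to give approximate samples at cost $\sqrt n$ times logarithms and powers of $\kappa$, $d$ and $v$. Our contribution is thus the sharp law, and not the exponent $1/2$ alone.

Subsampled Markov processes with the correct limiting law include those of Maclaurin & Adams (2014), Bierkens et al. (2019) and Pollock et al. (2020). Zhang et al. (2020) and Johndrow et al. (2020) prove lower bounds for classes of subsampling chains. Our lower bounds apply to all adaptive algorithms.

We borrow several tools:

- Poisson coins are used in exact simulation of diffusions (Beskos et al., 2006), and with gradient line integrals by Chen et al. (2026).
- The two-coin implementation of Barker's rule is due to Gonçalves et al. (2017).
- Following an exponential tilt by a jump process is standard for Feynman–Kac flows (Del Moral & Miclo, 2000).
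- Removing a tiny error by a rare exhaustive computation is the reduction of Göbel et al. (2024).

### 1.3 NOTATION

We translate and rescale so that the starting point is $0$, $\mu=1$ and $f(0)=0$. The number $D$ bounds the norm of the minimizer $x^*$, and $P=2+d+\kappa+v+D$. We assume $n\ge3$ and $v>0$, and put
$$G=\sqrt{nv},\qquad \delta=\sqrt{v/n}.$$
The mean of $\pi$ is $m$. For independent $X_k\sim\pi$, let
$$\rho_K=\mathbb E\Big\|\sum_{k=1}^K(X_k-m)\Big\|.$$
The symbol $\mathbb E_i$ denotes the average over $i\in[n]$. We write $z_\pm=\max\{\pm z,0\}$, and $\mathrm{clip}_\lambda$ for the projection onto $[-\lambda,\lambda]$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

## 2 ALGORITHM

We use a single anchor, the origin, and split each anchor gradient into a clipped part and an excess. Without the excesses, the target can be sampled with $o(\sqrt n)$ evaluations. We then restore the excesses by inspecting random components, at a rate proportional to the distance from the current sample to the mean.

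**Parameters.** The exact sampler uses $(\ell,\zeta)=(n,n^{-1/14})$, and the approximate sampler uses $(\ell,\zeta)=(1/\epsilon,1)$. For a sufficiently large universal $C_0$, set
$$R=C_0P^2\log\ell,\qquad A=R^4/\zeta^4,\qquad \tau=1/(\ell R^2),\qquad h=\tau/(4\kappa R),$$
$$J=\lceil R/h\rceil,\qquad r=\lceil R^7/\zeta^2\rceil,\qquad \beta=e^{-R^2/20},\qquad\theta=e^{-R^4}.$$
The anchor gradients, their excesses and the mean excess are
$$a_i=\nabla f_i(0),\qquad b_i=(1-A/\|a_i\|)_+\,a_i,\qquad w=\mathbb E_ib_i .$$
One evaluation reveals $b_i$. The vector $w$ is unknown.

**A path of discrete targets.** Let $\Omega$ be the ball of radius $R$ about $0$, and let $\mathcal X$ be a maximal $h$-separated subset of $\Omega$. Let $C_x\subset\Omega$ be the Voronoi cell of $x\in\mathcal X$, and write $[y]=x$ for $y\in C_x$. For $x\in\mathcal X$ and $t\in[0,1]$, define
$$U_t(x)=\frac1J\sum_{j=1}^J\langle\nabla f(jx/J),x\rangle-(1-t)\langle w,x\rangle,\qquad p_t(x)\propto \mathrm{vol}(C_x)\,e^{-U_t(x)}.$$
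Let $m_t$ be the mean of $p_t$. We call the finite list of gradients $\nabla f_i(jx/J)$, with $i\in[n]$, $0\le j\le J$ and $x\in\mathcal X$, *the table*.

**Subroutines.** Lemma 4.3 constructs a routine $\mathrm{Draw}(t)$ that samples $p_t$ to total variation error $\theta$. The routine $\mathrm{Mean}(t)$ averages $r$ independent calls to $\mathrm{Draw}(t)$.

A *Poisson coin* for a random variable $Z\in[0,H]$ draws $\mathrm{Poisson}(H)$ independent copies of $Z$ and marks each with probability $Z/H$. It shows heads if no copy is marked, which happens with probability $e^{-\mathbb EZ}$.

> **Algorithm 1** (restoring the excesses)
>
> 1. Set $\hat m\leftarrow\mathrm{Mean}(0)$ and $x\leftarrow\mathrm{Draw}(0)$.
> 2. For $t\in[0,1]$, run a Poisson clock of rate $\lambda(x)=G(\|x-\hat m\|+\zeta)$.
> 3. At each ring, pick $i$ uniformly and compute $b_i$ and $\omega_i(x)=\langle b_i,x-\hat m\rangle_++\zeta\|b_i\|$. With probability $\omega_i(x)/\lambda(x)$, set $x\leftarrow\mathrm{Redraw}(t,b_i/\|b_i\|)$.
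> 4. Output $x$ at time $1$.
>
> $\mathrm{Redraw}(t,u)$ makes at most $\lceil R^6/\zeta\rceil$ trials. Each trial takes $Y\leftarrow\mathrm{Draw}(t)$ and $\bar Y\leftarrow\mathrm{Mean}(t)$, and returns $Y$ with probability
> $$\frac{\langle u,Y-\hat m\rangle_-+\zeta+\langle u,\bar Y-\hat m\rangle}{4R},$$
> truncated to $[0,1]$. If every trial fails, it returns the last $Y$.

Algorithm 1 reads only table entries, so the table determines its output law $\nu$. To remove the remaining error, let $q(y)=\|y\|^2/2-\kappa D\|y\|$. Define a law $p^*$ on $\mathcal X\cup\{\infty\}$ by normalizing the weights $\mathrm{vol}(C_x)e^{\tau-U_1(x)}$ at $x\in\mathcal X$ and $\int_{\Omega^c}e^{-q}$ at $\infty$.

> **Algorithm 2** (exact sampler). Repeat independent rounds until a point is returned.
>
> 1. With probability $1-\beta$, obtain $x$ from Algorithm 1. Otherwise read the whole table, compute $\nu$ and $p^*$, and draw $x$ from $\big(p^*-(1-\beta)\nu\big)/\beta$.
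> 2. If $x\in\mathcal X$, draw $y$ uniformly from $C_x$ and return it with probability $e^{-(f(y)-U_1(x)+\tau)}$.
> 3. If $x=\infty$, draw $y$ with density proportional to $e^{-q}$ on $\Omega^c$ and return it with probability $e^{-(f(y)-q(y))}$.

Section 4.2 implements both acceptance steps by Poisson coins. When an error $\epsilon>0$ and a constant-factor loss are acceptable, a simpler method suffices.

> **Algorithm 3** (approximate sampler, with a parameter $\lambda>0$)
>
> 1. Set $\hat m\leftarrow\mathrm{Mean}(0)$.
> 2. Take $x\leftarrow\mathrm{Draw}(0)$ and flip the Poisson coin, with $i$ uniform, for
> $$Z=\mathrm{clip}_\lambda\langle b_i,x-\hat m\rangle+\min\{\lambda,2R\|b_i\|\}\in[0,2\lambda].$$
> 3. On heads, output a uniform point of $C_x$. Otherwise return to step 2.

## 3 MAIN THEORY

We state the assumptions in the normalization $\mu=1$.

**Assumption 3.1** (Smoothness). Every $\nabla f_i$ is $\kappa$-Lipschitz.

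**Assumption 3.2** (Strong convexity). The function $f$ is $1$-strongly convex, and $\|x^*\|\le D$.

**Assumption 3.3** (Bounded variance). For all $x$, we have $\mathbb E_i\|\nabla f_i(x)-\nabla f(x)\|^2\le v$.

A sampler knows $n,d,\kappa,v,D$ and adaptively evaluates component gradients. We denote the number of evaluations by $N$; other computation is free. A sampler is *exact*, or *$\epsilon$-accurate*, if it has that property on every instance satisfying the assumptions. We do not need the Hessian Lipschitz condition of Zou et al. (2018). Imposing it would not weaken either theorem below, because the hard instances are obtained by adding linear functions.

**Theorem 3.4.** Let $K\ge1$, and let Assumptions 3.1–3.3 hold.

(i) There is a sampler whose output has law exactly $\pi^{\otimes K}$ and which satisfies, on every instance,
$$\mathbb EN\le\sqrt{nv}\,\rho_K+(KP\log n)^C\,n^{3/7}.$$

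(ii) Let $f$ be any $\kappa$-smooth, $1$-strongly convex function with $\|x^*\|\le D-\delta$. On the instance $f_1=\dots=f_n=f$, every exact sampler of $K$ independent points satisfies
$$\mathbb EN\ge\sqrt{nv}\,\rho_K-Kvd/2.$$

**Remark 3.5.** In the original units the leading term is $\sigma\sqrt{nd}\,\rho_K$, in which neither $M$ nor $\mu$ appears. Since $\rho_K\le\sqrt{K\operatorname{tr}\mathrm{Cov}(\pi)}$, it grows at most like $\sqrt K$.

Now let $T(\epsilon)$ be the infimum, over $\epsilon$-accurate samplers, of the worst-case value of $\mathbb EN$. Accuracy may be measured either in total variation or in $\mathcal W_2$.

**Theorem 3.6.** Suppose that $D\ge1$, $1\le v\le n/d$ and $0\le\epsilon\le10^{-4}$. With $\Phi$ as in (1.1),
$$c\,\Phi\le T(\epsilon)\le C\,\Phi+P^C.$$

**Remark 3.7.** Apart from a logarithmic factor, $\Phi$ is the geometric mean of $v$ and the SVRG-LD⁺ batch size $n\wedge v/\epsilon^2$. The theorem also separates exact from high-accuracy sampling. Fix $\kappa,v,D$, and let $n$ be a sufficiently large fixed power of $d$. Then $T(n^{-100})\asymp\sqrt{n\log d}$, whereas $T(0)\asymp\sqrt{nd}$.

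The next result shows that the constant in Theorem 3.4 persists under small errors, and that it depends on component smoothness.

**Proposition 3.8.** Fix all parameters except $n$, and fix a $\kappa$-smooth, $1$-strongly convex $f$ with $\|x^*\|<D$. Consider $\epsilon_n$-accurate samplers with $\epsilon_n=o(n^{-1/2})$, run on $f_1=\dots=f_n=f$.

(i) We have $\liminf_n\mathbb EN/\sqrt{nv}\ge\rho_1$.

(ii) Suppose that the samplers remain $\epsilon_n$-accurate when Assumption 3.1 is imposed only on the average of the components. If $f$ is $\mu'$-strongly convex and $M'$-smooth with $1<\mu'\le M'<\kappa$, then for independent $X,X'\sim\pi$,
$$\liminf_n\mathbb EN/\sqrt{nv}\ge\mathbb E\|X-X'\|>\rho_1 .$$

**Remark 3.9.** These are results about gradient complexity. The polynomial factors have high degree, and we make no claim about arithmetic running time. The upper bounds improve on a full pass when $n$ is large compared with $P$. They give no saving for an untempered regular posterior, where $v$ itself grows linearly with $n$.

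## 4 PROOF OF THE MAIN THEORY

We use three standard properties of a $1$-strongly log-concave law $\pi$ (Bakry et al., 2014):

- $\mathrm{Cov}(\pi)\preceq I$.
- Every $1$-Lipschitz $\psi$ satisfies $\pi(|\psi-\mathbb E_\pi\psi|>s)\le2e^{-s^2/2}$.
- $\mathcal W_2^2(\cdot,\pi)\le2\,\mathrm{KL}(\cdot\|\pi)\le2\chi^2(\cdot\|\pi)$.

Throughout, $R\ge C_0P^2$, $R\ge C_0\log \ell$ and $1/\ell\le\zeta\le1$. Numerical inequalities involving $R$ hold once $C_0$ is large enough.

### 4.1 TECHNICAL LEMMAS

**Lemma 4.1.** We have $\|b_i\|\le G$ for every $i$, $\ \mathbb E_i\|b_i\|^2\le v$, and $\mathbb E_i\|b_i\|\le\zeta^4/R^3$.

*Proof.* Let $z_i=\|a_i-\nabla f(0)\|$. Then $\mathbb E_iz_i^2\le v$, and hence $z_i\le G$. Since $\|\nabla f(0)\|\le\kappa D\le A/2$,
$$\|b_i\|\le(z_i-A/2)_+\le\min\{z_i,\ z_i^2/(2A)\}.$$
All three claims follow. ∎

In particular $\omega_i\le\lambda$ in Algorithm 1. Let $\bar p_t$ be the law on $\Omega$ with density proportional to $e^{-U_t([y])}$.

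**Lemma 4.2.** The following hold for all $t\in[0,1]$.

(a) For $y\in C_x$, $s\in(0,1]$ and $s'=\lceil sJ\rceil/J$,
$$|\langle\nabla f(sy),y\rangle-\langle\nabla f(s'x),x\rangle|\le\tau.$$
Consequently $|f(y)-U_1(x)|\le\tau$ and $|f(y)-U_t(x)|\le2\zeta/R^2$.

(b) We have $\min_xp_t(x)\ge e^{-R^3/2}$, and the uniform law on $\Omega$ is at most $e^{R^3}\bar p_t$. If $\ell=n$, the table has at most $1/\beta$ entries.

(c) We have $q\le f$ and $\int_{\Omega^c}(1+\|y\|^2)e^{-q}\le\beta^2\int_\Omega e^{-f}$.

(d) We have $\mathcal W_1(p_t,\pi)\le\zeta/16$. In particular, $\|m_t-m\|\le\zeta/16$.

*Proof.* (a) Maximality of $\mathcal X$ gives $\|y-x\|\le h$. The difference is therefore at most
$$\kappa(h+R/J)R+\kappa(R+D)h\le4\kappa Rh=\tau.$$
Integrate over $s$, and use $|\langle w,x\rangle|\le\zeta^4/R^2$ for the last claim.

(b) Up to a null set, $C_x$ contains $x+\frac h{4R}(\Omega-x)$. Thus $\mathrm{vol}(C_x)\ge(h/4R)^d\,\mathrm{vol}(\Omega)$, and the table has at most $n(4R/h)^{d+1}$ entries. The claims follow from $(4R/h)^{d+1}\le e^{R^2/C_0}$ and $|U_t|\le3\kappa R^2\le3R^3/C_0$.

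(c) Strong convexity and $\|\nabla f(0)\|\le\kappa D$ give $q\le f$. Outside $\Omega$ we have $q(y)\ge\|y\|^2/4$, so the left integral is at most
$$e^{-R^2/8}(1+4d)(8\pi)^{d/2}\le e^{4d-R^2/8}.$$
Integrating over the unit ball gives $\int_\Omega e^{-f}\ge e^{-2P^2}$. The ratio is at most $e^{-R^2/10}=\beta^2$.

(d) Let $\pi_\Omega$ be $\pi$ conditioned on $\Omega$. First, $\mathcal W_1(p_t,\bar p_t)\le h$. By (a), $\mathrm{TV}(\bar p_t,\pi_\Omega)\le4\zeta/R^2$, so $\mathcal W_1(\bar p_t,\pi_\Omega)\le8\zeta/R$. By (c), $\mathcal W_1(\pi_\Omega,\pi)\le\int_{\Omega^c}(\|y\|+R)\,d\pi\le2\beta^2$. The sum is at most $\zeta/16$. ∎

The next lemma supplies $\mathrm{Draw}$. What matters is that its cost is linear in the size of the largest anchor term.

**Lemma 4.3.** There is a routine $\mathrm{Draw}(t)$ that reads only table entries, has expected cost at most $R^C(A+tG)$, and outputs a point of $\mathcal X$ whose law is within $\theta$ of $p_t$ in total variation. Moreover, the average of $r$ independent exact samples from $p_t$ lies within $\zeta/8$ of $m_t$ with probability at least $1-\theta$.

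*Proof.* Put $\eta=R^{-2}$, and consider the following chain on $\Omega$. From $y$, stay put with probability $1/2$. Otherwise propose $y'$ uniformly in the ball $B(y,\eta)$ and, if $y'\in\Omega$, accept it with probability
$$\big(1+e^{U_t([y'])-U_t([y])}\big)^{-1}.\tag{4.1}$$
This chain is reversible for $\bar p_t$. The routine starts from the uniform law, takes $\lceil R^{13}\rceil$ steps, and outputs $[y]$.

*Cost of a step.* Let $x=[y]$ and $x'=[y']$, so that $\|x-x'\|\le3\eta$. Let $g_i=\nabla f_i-(1-t)b_i$. For uniform $(i,j)\in[n]\times[J]$, three evaluations give
$$W=\langle g_i(jx'/J),x'\rangle-\langle g_i(jx/J),x\rangle,\qquad \mathbb EW=U_t(x')-U_t(x).$$
Assumption 3.1 gives $|W|\le3\eta(2\kappa R+\|g_i(0)\|)$. Also $\|g_i(0)\|\le\min\{\|a_i\|,A+tG\}$ and $\mathbb E_i\|a_i\|\le\kappa D+\sqrt v\le R$. Hence $|W|\le A+tG$ and $\mathbb E|W|\le1$.

Choose a fair sign and flip the Poisson coin for $W_+$ or $W_-$ accordingly. Repeat until heads appears, and accept if the last sign was $+$. The acceptance probability is $e^{-\mathbb EW_+}/(e^{-\mathbb EW_+}+e^{-\mathbb EW_-})$, which equals (4.1) and is at least $1/4$. The expected cost is at most $3e(A+tG)$.

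*Mixing.* We use two published facts (Dyer & Frieze, 1991; Lovász & Simonovits, 1993).

- If $S_1,S_2,S_3$ partition a convex body of diameter $2R$ and $\mathrm{dist}(S_1,S_2)\ge s$, then any log-concave law on the body gives $S_3$ at least $s/R$ times the smaller of the masses of $S_1$ and $S_2$.
- A lazy reversible chain of conductance $\phi$, started from at most $H$ times its stationary law, has total variation error at most $\sqrt H(1-\phi^2/2)^k$ after $k$ steps.

Let $y_1,y_2\in\Omega$ satisfy $\|y_1-y_2\|\le\eta/(4d)$, and put $z=(1-\eta^2/R^2)y_1$. Then $\|z\|^2+\eta^2\le R^2$ and $\|z-y_1\|\le\eta/(4d)$. The half-ball
$$\{z+u:\ \|u\|\le\eta(1-\tfrac1{2d}),\ \langle u,z\rangle\le0\}$$
therefore lies in $\Omega\cap B(y_1,\eta)\cap B(y_2,\eta)$. Its volume is at least a quarter of that of a proposal ball. So the transition laws from $y_1$ and $y_2$ share mass at least $1/32$.

Take $S$ with $\bar p_t(S)\le1/2$. Let $S_1\subset S$ and $S_2\subset S^c$ consist of the points that cross to the other side with probability less than $1/64$, and let $S_3$ be the rest of $\Omega$. Then $\mathrm{dist}(S_1,S_2)\ge\eta/(4d)$, and by reversibility the flow out of $S$ is at least $\bar p_t(S_3)/128$.

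Either $\bar p_t(S_3)\ge\bar p_t(S)/2$, or both $S_1$ and $S_2$ have mass at least $\bar p_t(S)/2$. In the second case, the first fact applied to $\pi_\Omega$, together with Lemma 4.2(a), gives $\bar p_t(S_3)\ge c\eta\,\bar p_t(S)/(dR)$. The conductance is thus at least $R^{-4}$. The second fact and Lemma 4.2(b) bound the error by $\theta$.

*Averages.* Hoeffding's inequality in each coordinate bounds the failure probability by $2d\exp(-r\zeta^2/(128dR^2))\le\theta$. ∎

Call $\hat m$ *good* if $\|\hat m-m_0\|\le\zeta/8$. This has probability at least $1-(r+1)\theta$. By Lemma 4.2(d), a good $\hat m$ lies within $\zeta/4$ of $m$ and of every $m_t$. In all cases $\hat m\in\Omega$.

### 4.2 THE EXACT SAMPLER

**Lemma 4.4.** With $(\ell,\zeta)=(n,n^{-1/14})$, Algorithm 1 satisfies $\mathrm{TV}(\nu,p_1)\le e^{-R^3}$, and its expected cost is at most $G\rho_1+R^Cn^{3/7}$.

*Proof.* *An ideal process.* Fix a good $\hat m$. For $b_i\ne0$ and $u=b_i/\|b_i\|$,
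$$\omega_i(y)-\langle b_i,y-m_t\rangle=\|b_i\|\big(\langle u,y-\hat m\rangle_-+\zeta+\langle u,m_t-\hat m\rangle\big)\ge\tfrac34\zeta\|b_i\|.\tag{4.2}$$
The left side has $p_t$-mean $\mathbb E_{p_t}\omega_i$. Hence
$$Q_{t,i}(y)=p_t(y)\,\frac{\omega_i(y)-\langle b_i,y-m_t\rangle}{\mathbb E_{p_t}\omega_i}$$
is a probability law. The ideal process starts from $p_0$. For each $i$ with $b_i\neq0$, it jumps from $x$ at rate $\omega_i(x)/n$ to a point drawn from $Q_{t,i}$.

When the current law is $p_t$, the net flow into $y$ is
$$p_t(y)\,\mathbb E_i\big[\omega_i(y)-\langle b_i,y-m_t\rangle\big]-p_t(y)\,\mathbb E_i\omega_i(y)=-\langle w,y-m_t\rangle\,p_t(y)=\partial_tp_t(y).$$
The forward equation is a finite linear system with continuous coefficients, so its solution is unique. The ideal process therefore has law $p_t$ at every time $t$.

*Comparison with Algorithm 1.* Consider a trial of $\mathrm{Redraw}$ made with exact draws. Since $\mathbb E\bar Y=m_t$, the untruncated acceptance probability has conditional mean, given $Y=y$, equal to the left side of (4.2) divided by $4R\|b_i\|$. Rejection sampling with this mean produces $Q_{t,i}$, and each trial succeeds with probability at least $3\zeta/(16R)$.

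There are three sources of discrepancy:

- Truncation acts only when $\|\bar Y-m_t\|>\zeta/8$, and changes the acceptance probability by at most $\theta$.
- Inexact draws contribute at most $(r+1)\theta$ per trial.
- Ideal rejection sampling exceeds the trial limit with probability at most $e^{-3R^5/16}\le\theta$.

So $\mathrm{Redraw}$ is within $R^{14}n\theta$ of $Q_{t,i}$ in total variation. For every $\hat m\in\Omega$ and every state, the total jump rate is at most
$$(2R+1)\,\mathbb E_i\|b_i\|\le\zeta^4\le1.\tag{4.3}$$
Give the two processes the same clock, indices and jump decisions until they disagree. The probability that $\hat m$ is not good, or that they ever disagree, is at most $(r+2)\theta+R^{14}n\theta\le e^{-R^3}$. This proves the first claim.

*Cost.* Each ring costs one evaluation, and the expected number of rings is $\int_0^1\mathbb E\lambda(x_t)\,dt$, where $x_t$ is the state at time $t$. For a good $\hat m$, Lemma 4.2(d) gives $\mathbb E_{p_t}\|X-\hat m\|\le\rho_1+\zeta$. Since always $\lambda\le3RG$, the rings cost at most
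$$G(\rho_1+2\zeta)+3RGe^{-R^3}\le G\rho_1+3G\zeta.\tag{4.4}$$
Step 1 costs at most $(r+1)R^CA\le R^C\zeta^{-6}$. By (4.3), the calls to $\mathrm{Redraw}$ cost at most
$$\zeta^4\lceil R^6/\zeta\rceil(r+1)R^C(A+G)\le R^C(\zeta^{-3}+\zeta\sqrt n).$$
Finally, $\zeta^{-6}=\zeta\sqrt n=n^{3/7}$. ∎

*Proof of Theorem 3.4(i).* First let $K=1$. Lemma 4.2(a,c) gives $p^*(\infty)\le\beta^2$, so $p^*\ge(1-\beta^2)p_1$ on $\mathcal X$. Lemmas 4.2(b) and 4.4 give $\nu\le(1+\beta)p_1$. Hence $(1-\beta)\nu\le p^*$. Step 1 of Algorithm 2 is therefore well defined and produces exactly $p^*$.

The proposed point $y$ has density proportional to the function equal to $e^{\tau-U_1([y])}$ on $\Omega$ and to $e^{-q(y)}$ outside. This function dominates $e^{-f}$, and steps 2 and 3 are rejection sampling against it. The output thus has law $\pi$. Each round succeeds with probability at least $(1-\beta^2)e^{-2\tau}\ge1-1/n$.

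It remains to implement the acceptance steps. Let $s$ be uniform on $(0,1]$. In step 2, use the Poisson coin for
$$\langle\nabla f(sy),y\rangle-\langle\nabla f(\lceil sJ\rceil x/J),x\rangle+\tau\in[0,2\tau].$$
This variable has mean $f(y)-U_1(x)+\tau$. With full gradients, the coin has expected cost $4n\tau\le1$.

In step 3, use the Poisson coin for
$$\langle\nabla f(sy),y\rangle-s\|y\|^2+\kappa D\|y\|\in[0,3\kappa\|y\|^2].$$
This variable has mean $f(y)-q(y)$. By Lemma 4.2(c), this coin contributes at most $3\kappa n\beta^2\le1$ to the expected cost of a round. Reading the table contributes at most $1$, by Lemma 4.2(b).

Wald's identity now gives
$$\mathbb EN\le\frac{G\rho_1+R^Cn^{3/7}+3}{1-1/n}\le G\rho_1+(P\log n)^Cn^{3/7}.$$

For general $K$, apply the construction to $F_i(x_1,\dots,x_K)=\sum_kf_i(x_k)$ on $\mathbb R^{Kd}$. This instance has parameters $\kappa$, $Kv$ and $\sqrt KD$. A gradient of $F_i$ costs $K$ evaluations, but its anchor gradient $(a_i,\dots,a_i)$ costs only one.

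Every excess lies in the diagonal subspace. If $\Pi$ is the orthogonal projection onto that subspace, the smaller clock rate $\sqrt{nKv}\,(\|\Pi(x-\hat m)\|+\zeta)$ still dominates every $\omega_i$. Using it leaves the jump rates unchanged. Since $\|\Pi z\|=K^{-1/2}\|\sum_kz_k\|$, the leading term in (4.4) becomes $\sqrt{nv}\,\rho_K$. ∎

### 4.3 LOWER BOUNDS

Start from the instance $f_1=\dots=f_n=f$. Given $j\in[n]$ and a smooth $1$-Lipschitz function $\psi$, form an *altered instance* by adding $\sqrt{nv/j}\,\psi$ to $j$ of the components. It satisfies Assumption 3.3, and its potential is $f+\delta_j\psi$, where $\delta_j=\sqrt{jv/n}$. If $\psi$ is linear, the curvature is unchanged and the minimizer moves by at most $\delta_j$. Write $\bar\psi=\psi-\mathbb E_\pi\psi$.

**Lemma 4.5.** Suppose that a sampler is $\epsilon$-accurate on the original instance and on all these altered instances. Let $X$ and $N$ be its output and cost on the original instance. For every $L$-Lipschitz $\varphi:\mathbb R^d\to[0,1]$ with $L\ge1$,
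$$\frac jn\,\mathbb E[N\varphi(X)]\ge\mathbb E_\pi\big[\varphi\,(1-e^{-\delta_j\bar\psi})\big]-2L\epsilon.\tag{4.5}$$
For an exact sampler, $\varphi$ need only be measurable and the last term is absent. For $K$ exact samples the same holds with $\pi^{\otimes K}$ and $\sum_k\bar\psi(x_k)$ in place of $\pi$ and $\bar\psi$.

*Proof.* Choose the $j$ altered indices uniformly, and run the sampler on both instances with the same random seed. Given the seed, the original run touches an altered index with probability at most $jN/n$. If it does not, the runs agree. The altered output $X'$ therefore satisfies
$$\mathbb E\varphi(X')\ge\mathbb E[\varphi(X)(1-jN/n)].$$
By Jensen's inequality, the altered target $\pi'$ satisfies $d\pi'/d\pi\le e^{-\delta_j\bar\psi}$. In either metric, $\mathbb E\varphi(X)$ and $\mathbb E\varphi(X')$ are within $L\epsilon$ of $\mathbb E_\pi\varphi$ and $\mathbb E_{\pi'}\varphi$ respectively. Rearranging gives (4.5). The same argument applies to product targets. ∎

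Taking $\psi$ linear, $\varphi=\mathbf 1\{\bar\psi>s\}$ and $s\to\infty$ shows that an exact sampler cannot have a deterministic budget below $n$. This is why we count evaluations in expectation.

*Proof of Theorem 3.4(ii).* Let $S=\sum_k(X_k-m)$, and take a finite symmetric set of unit vectors $u$. Partition the output space according to which $u$ maximizes $\langle u,S\rangle$. Apply (4.5) to the indicator of each part, with $j=1$ and $\psi=\langle u,\cdot\rangle$, and sum. As the set of directions becomes dense, we obtain
$$\mathbb EN\ge n\,\mathbb E\big[1-e^{-\delta\|S\|}\big]\ge n\delta\rho_K-\tfrac12n\delta^2\,\mathbb E\|S\|^2\ge\sqrt{nv}\,\rho_K-Kvd/2.\qquad∎$$

*Proof of Proposition 3.8.* Fix finitely many smooth $1$-Lipschitz functions $\psi_s$ whose altered instances, with $j=1$, are admissible for large $n$. For $\alpha>0$, the functions $\varphi_s=e^{\alpha\bar\psi_s}/\sum_{s'}e^{\alpha\bar\psi_{s'}}$ are Lipschitz and sum to one.

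Sum (4.5) over $s$, divide by $\delta$, and let first $n\to\infty$ and then $\alpha\to\infty$. We have $\epsilon_n/\delta\to0$, and the sub-Gaussian tails of $\bar\psi_s$ justify dominated convergence. This gives
$$\liminf_n\mathbb EN/\sqrt{nv}\ge\mathbb E_\pi\max_s\bar\psi_s.$$
By monotone convergence, the same bound holds for countable families. A dense family of unit linear functions proves (i).

For (ii), fix $\gamma>0$ and use $\psi_z(x)=-(\gamma^2+\|x-z\|^2)^{1/2}$ with $z\in\mathbb Q^d$. These functions have bounded Hessians, so $f+\delta\psi_z$ is admissible for large $n$. Letting $z\to x$ shows that $\sup_z\bar\psi_z(x)\ge\mathbb E\|x-X'\|-\gamma$. Now let $\gamma\to0$. The strict inequality $\mathbb E\|X-X'\|>\rho_1$ follows from Jensen's inequality, because $\pi$ has full support. ∎

### 4.4 THE MINIMAX RATE

*Proof of the lower bound in Theorem 3.6.* Take $f(x)=\|x\|^2/2$. For $1\le k\le d$ and $s\in\{\pm1\}^k$, let
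$$\psi_s(x)=k^{-1/2}\sum_{l\le k}s_lx_l,\qquad\varphi_s(x)=\min\Big\{1,\ 8k\min_{l\le k}(s_lx_l)_+\Big\}.$$
The functions $\varphi_s$ are $8k$-Lipschitz and positive on disjoint sets, and $\psi_s\ge0$ wherever $\varphi_s>0$.

Under $\pi$, all of $|x_1|,\dots,|x_k|$ exceed $1/(8k)$ with probability at least $0.9$. At least half of them exceed $1/2$ with probability at least $0.5$. So with probability at least $0.4$, some $s$ has $\varphi_s=1$ and $\psi_s\ge\sqrt k/4$. If $\delta_j\sqrt k\le1$, the altered instances are admissible, and summing (4.5) gives
$$\frac jn\,\mathbb EN\ge\frac{\delta_j\sqrt k}{20}-2^{k+4}k\epsilon.$$
If also $640\cdot4^k\epsilon\le\delta_j$, it follows that
$$\mathbb EN\ge\frac{v\sqrt k}{40\,\delta_j}.\tag{4.6}$$

When $\epsilon\le\delta/2560$, take $j=1$ and the largest $k\le d$ with $640\cdot4^k\epsilon\le\delta$. Then $\delta\sqrt k\le1$, because $v\le n/d$, and $k\ge c\min\{d,\log(e+\delta/\epsilon)\}$. So (4.6) gives $\mathbb EN\ge\sqrt{nvk}/40\ge c\Phi$.

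When $\epsilon>\delta/2560$, take $k=1$ and $j=\lceil(2560\epsilon/\delta)^2\rceil$. Then $2560\epsilon\le\delta_j\le2560\sqrt2\,\epsilon\le1$, and $j\le n$ because $v\ge1$. So (4.6) gives $\mathbb EN\ge cv/\epsilon\ge c\Phi$. ∎

*Proof of the upper bound in Theorem 3.6.* If $\epsilon<\delta e^{-d}$, then $\Phi=\sqrt{nvd}$. In this case Theorem 3.4(i) suffices, because $\rho_1\le\sqrt d$ and, by Young's inequality, $(P\log n)^Cn^{3/7}\le\sqrt n+P^{C'}$ for a universal $C'$.

Otherwise, run Algorithm 3 with $(\ell,\zeta)=(1/\epsilon,1)$ and
$$\lambda=C_1\min\Big\{v/\epsilon,\ \sqrt{nv\log(e+\delta/\epsilon)}\Big\}\le2C_1\Phi,$$
where $C_1$ is a large universal constant.

*Cost.* By Lemma 4.1, $\mathbb EZ\le4/R^2$, so each trial succeeds with probability at least $1/2$. The expected cost is at most $4\lambda+R^C$. Since $\Phi\ge\min\{1/\epsilon,\sqrt n\}$ and $1/\epsilon\le e^d\sqrt n$, we have $\log(1/\epsilon)\le d+\log\Phi$. Thus $R^C\le\Phi+P^{C'}$.

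*Accuracy.* Fix a good $\hat m$, and suppose first that the draws in step 2 are exact. Define
$$\Delta(y)=\mathbb E_i\big[\langle b_i,y-\hat m\rangle-\mathrm{clip}_\lambda\langle b_i,y-\hat m\rangle\big].$$
The second summand of $Z$ does not depend on $x$. The output therefore has density proportional to $\mathbf 1_\Omega e^\xi$ with respect to $\pi$, where
$$\xi(y)=f(y)-U_1([y])+\Delta([y]).$$
Lemmas 4.1 and 4.2(a) give $|\xi|\le|\Delta|+2\tau\le1$ on $\Omega$. Also $\pi(\Omega^c)\le\beta^2$, so the normalizing constant is at least $1/3$. The $\chi^2$ divergence of the output from $\pi$ thus satisfies
$$\sqrt{\chi^2}\le3\|\mathbf 1_\Omega e^\xi-1\|_{L^2(\pi)}\le6\|\Delta\|_{L^2(\pi)}+12\tau+3\beta.$$

Let $Y_i=\langle b_i,X-\hat m\rangle$ with $X\sim\pi$. Since $\|\hat m-m\|\le1$, we have $\mathbb P(|Y_i|>s\|b_i\|)\le Ce^{-s^2/4}$. Combining $(|y|-\lambda)_+\le y^2\mathbf 1\{|y|>\lambda\}/\lambda$ with the Minkowski and Cauchy–Schwarz inequalities and Lemma 4.1 gives
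$$\|\Delta\|_{L^2(\pi)}\le\frac1\lambda\,\mathbb E_i\Big[\|Y_i\|_{L^8}^2\,\mathbb P(|Y_i|>\lambda)^{1/4}\Big]\le\frac{Cv}\lambda\,e^{-\lambda^2/(16nv)}\le\frac{C\epsilon}{C_1}.$$
The last inequality is immediate if $\lambda=C_1v/\epsilon$. In the other case, $v/\lambda\le\delta/C_1$ and the exponential is at most $\epsilon/\delta$.

For large $C_1$, the total variation and $\mathcal W_2$ errors are therefore both at most $\epsilon/2$. By convexity this remains true after averaging over good $\hat m$.

Inexact draws and the event that $\hat m$ is not good change the output law by at most $(r+3)\theta\le e^{-R^3}$ in total variation. Both laws are supported on $\Omega$, so the change in $\mathcal W_2$ is at most $2Re^{-R^3/2}$. Both changes are below $\epsilon/2$, which completes the proof. ∎

## 5 AN EXAMPLE

We report no numerical experiments, but the constants are explicit for the synthetic model of Zou et al. (2018). There $f_i(x)=\frac12(x-z_i)^\top\Sigma(x-z_i)$, so $\pi=N(\bar z,\Sigma^{-1})$, where $\bar z$ is the average of the $z_i$. Let $d\sigma^2$ be the variance bound supplied to the sampler, and let $Z\sim N(0,I)$. In the original units, the optimal worst-case cost of $K$ independent exact samples is
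$$(1+o(1))\,\sigma\sqrt{Knd}\;\mathbb E\|\Sigma^{-1/2}Z\|.$$
For one sample from a univariate Gaussian of unit variance, this is about $0.798\,\sigma\sqrt n$. Under the conditions of Proposition 3.8(ii), a sampler that cannot rely on component smoothness needs at least about $1.128\,\sigma\sqrt n$.

## 6 CONCLUSIONS

Under the smoothness, convexity and variance assumptions of SVRG-LD⁺, and for large $n$, even exact sampling needs only a vanishing fraction of a pass in expectation. To output a point $x$, a sampler must inspect about $\sqrt{nv}\,\|x-m\|$ components, because a single unseen component could lower the density at $x$ by the fraction $\sqrt{v/n}\,\|x-m\|$. Algorithm 1 inspects components at this rate, and all remaining work is of lower order. We have not determined the true order of the remainder, or whether the constant in Proposition 3.8(ii) is attained.
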